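# The Sharp Dependence on Dimension of Linear Weak Learners

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the advantage over random guessing that a linear classifier can guarantee on every reweighting of $m$ labeled points in $\mathbb R^d$. If the points have diameter $L$ and the two classes are at distance $\eta$, a theorem of Mannor and Meir gives an advantage of order $d^{-1/4}(\log m)^{-3/4}\sqrt{\eta/(Lm)}$. We improve the factor in front of the square root to $\min\{d,\log m\}^{-1/4}$. We also replace $\eta$ by the harmonic mean of the distances from the individual points to the opposite class. We then prove that the new bound is attained, up to an absolute constant, in every dimension $d\ge2$ and for all sufficiently large $m$. The proof constructs well separated weighted point sets whose largest halfspace discrepancy is within an absolute constant of the mean-square lower bound.

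**Key words:** Boosting, Weak learner, Geometric discrepancy, Rudin–Shapiro polynomials

## 1 Introduction

Boosting combines classifiers that are only slightly better than random guessing. Both its running time and the margin it achieves depend on the size of this advantage [SFBL98]. Since the algorithm keeps changing the weights of the examples, a useful guarantee has to hold for all weights.

Mannor and Meir [MM00] obtained such a guarantee for linear classifiers from Alexander's work on geometric discrepancy [Ale90, Ale94]. They assume only a gap between the two classes. Geometric conditions for an advantage independent of the sample size were given in [MM01], and the connection between discrepancy and boosting was developed further in [AGHM21, CLZ26].

More is known when *all* pairs of points are at distance at least $\delta$. Ball [Bal92] bounded the moduli of the eigenvalues of the distance matrix from below by a multiple of $\delta/\sqrt d$. For the Gram matrix of random halfspaces, Song [Son26] obtained the worst-case order $\delta/\sqrt{\log m}$ (see [BRS26, Remark 4.7]). For such data this already yields a factor $(\log m)^{-1/4}$ in the advantage. Explicit constants for the related problem of spherical caps appear in [BB25].

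These results concern an average over halfspaces, whereas a weak learner may use the best halfspace. Examples with a small average therefore do not limit the advantage. The maximum is controlled by Matoušek's theorem [Mat95], which gives the right power of $m$ in fixed dimension but does not identify the dependence on $d$.

In this work we determine that dependence. Theorem 4.1 removes the logarithm from the bound of [MM00], keeps its factor $d^{-1/4}$ or better, and needs neither a uniform gap nor any separation within a class. Theorem 4.2, which is the harder result, shows that the factor $d^{-1/4}$ is correct even for the best halfspace. To our knowledge, it was not previously known that the best constant tends to zero as $d$ grows.

Section 2 fixes notation and states the earlier bound. Section 3 collects tools from discrepancy theory. The main results and their application to boosting are in Section 4, and Section 5 lists open questions. The longer proofs are in the appendices.

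Throughout, $c$ and $C$ are positive absolute constants, while $c_d$ and $C_d$ depend only on $d$. Their values may change from line to line.

## 2 Boosting and Weak Learners

A sample is a set $S=\{(x_1,y_1),\dots,(x_m,y_m)\}$ with distinct $x_i\in\mathbb R^d$ and $y_i\in\{-1,+1\}$, in which both labels occur. Put
$$L=\max_{i,j}|x_i-x_j|,\qquad \eta_i=\min_{j:\,y_j\ne y_i}|x_i-x_j|,\qquad \eta=\min_i\eta_i .$$
We call $\eta$ the *gap* and $\eta_i$ the *local gap* at $x_i$. The harmonic mean of the local gaps is $\bar\eta=m/\sum_i\eta_i^{-1}\ge\eta$.

**Definition 1** *For a probability vector $P$ on $S$, the advantage of linear classifiers is*
$$\gamma(S,P)=\frac12-\min_\xi\sum_{i:\,\xi(x_i)\ne y_i}P_i=\frac12\max_\xi\sum_i\nu_i\xi(x_i)\qquad(\nu_i=y_iP_i),$$
*where $\xi(x)=\operatorname{sgn}(w\cdot x+b)$. The guaranteed advantage is $\gamma(S)=\min_P\gamma(S,P)$.*

The leading term of Theorem 4.1 in [MM00] gives
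$$\gamma(S,P)\ge c\,d^{-1/4}(\log m)^{-3/4}\sqrt{\eta/L}\;\|P\|_2. \tag{1}$$
That theorem has further terms, depending on a partition of each class, which reward clusters of equally labeled points. Note that $\|P\|_2\ge m^{-1/2}$.

If AdaBoost receives a classifier with advantage at least $\gamma\le1/4$ in each of $T$ rounds, then by [SFBL98, Theorem 5] its normalized output $f$ satisfies
$$\frac1m\#\{i:y_if(x_i)\le\gamma/2\}\le\big((1-2\gamma)^{1-\gamma/2}(1+2\gamma)^{1+\gamma/2}\big)^{T/2}\le e^{-T\gamma^2/2}. \tag{2}$$

## 3 Background from Geometric Discrepancy

For a finite real or complex measure $\nu$, let $\|\nu\|_1$ be its total variation. Its discrepancy is $D(\nu)=\sup_H|\nu(H)|$, the supremum being over open halfspaces. Definition 1 gives
$$\gamma(S,P)\le D\Big(\sum_i\nu_i\delta_{x_i}\Big).$$
Lower bounds use Alexander's functional $I(\mu)=\iint|u-v|\,d\mu(u)\,d\mu(v)$, for real measures $\mu$ of total mass zero. For upper bounds we quote two results.

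**Lemma 3.1** ([Hau95]; [Mat99], Lemma 5.14) *Given $M$ points in $\mathbb R^d$, possibly repeated, and $t>0$, there are at most $C_d(1+M/t)^d$ halfspaces such that every halfspace agrees with one of them on all but at most $t$ of the points.*

**Lemma 3.2** ([LM15]) *Let finitely many vectors $v_j\in\mathbb R^M$ and numbers $t_j\ge0$ satisfy $\sum_je^{-t_j^2/16}\le M/16$. For each $x\in[-1,1]^M$ there is $x'\in[-1,1]^M$, with at least half of its coordinates equal to $\pm1$, such that $|(x'-x)\cdot v_j|\le t_j|v_j|$ for all $j$.*

They imply that a slightly blurred measure can be turned back into an atomic one at small cost. The proof, in Appendix A, adapts the chaining and halving arguments of [Mat95, Mat99].

**Lemma 3.3** *Let $\nu=\sum_{x\in X}a_x\delta_x$, with $|X|\le m$ and $a_x\in[-1,1]$. Suppose every closed slab of width $2\varepsilon$ contains at most $s$ points of $X$, where $s\ge1$. Let $\kappa$ be a probability measure on $\{|u|\le\varepsilon\}$. Then there are vectors $u_x$ with $|u_x|\le\varepsilon$ and*
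$$D\Big(\sum_xa_x\delta_{x+u_x}-\nu*\kappa\Big)\le C_d\,(s\,m^{1-1/d})^{1/4}.$$

## 4 On the advantage of linear weak learners

Passing from $I$ to the advantage through the motion-invariant measure on hyperplanes costs a power of $d$. We avoid this loss by lifting the sample to a sphere. Translate and scale so that $x_1=0$ and $L=1$, and set
$$u_i=\frac{(x_i,1)}{\sqrt{1+|x_i|^2}}\in\mathbb R^{d+1},\qquad \mu=\sum_i\nu_i(\delta_{u_i}-\delta_{-u_i}). \tag{3}$$

**Lemma 4.1** $-I(\mu)\le18\,\gamma(S,P)^2$.

**Proof** We use the power series of the distance, as in [BB25]. The numbers $a_l=4^{-l}\binom{2l}l$ decrease, and for $|t|\le1$,
$$\sqrt{2+2t}-\sqrt{2-2t}=\sqrt2\sum_{l\ge0}\frac{a_{2l}\,t^{2l+1}}{2l+1},\qquad \arcsin t=\sum_{l\ge0}\frac{a_l\,t^{2l+1}}{2l+1}.$$
Each matrix $((u_i\cdot u_j)^{2l+1})_{i,j}$ is positive semidefinite. For a standard Gaussian vector $g$ we have $\mathbf E[\operatorname{sgn}(g\cdot u_i)\operatorname{sgn}(g\cdot u_j)]=\frac2\pi\arcsin(u_i\cdot u_j)$. Hence
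$$-I(\mu)=2\sum_{i,j}\nu_i\nu_j\big(|u_i+u_j|-|u_i-u_j|\big)\le\sqrt2\,\pi\,\mathbf E\Big(\sum_i\nu_i\operatorname{sgn}(g\cdot u_i)\Big)^2 .$$
The signs are the values of a linear classifier at the points $x_i$, so the last square is almost surely at most $4\gamma(S,P)^2$. □

### 4.1 Main Theorems

**Theorem 4.1** *Let $k=\min\{d,\log_2m\}$. For every sample $S$ and every $P$,*
$$\gamma(S,P)^2\ \ge\ \frac c{L\sqrt k}\sum_i\eta_iP_i\sum_{j:\,|x_j-x_i|\le c\eta_i/\sqrt k}P_j\ \ge\ \frac c{L\sqrt k}\sum_i\eta_iP_i^2 . \tag{4}$$
*Moreover,*
$$\gamma(S)\ \ge\ \max\Big\{c\,k^{-1/4}\sqrt{\frac{\bar\eta}{Lm}},\ \Big(\frac{c\eta}L\Big)^{(d+1)/2}\Big\}. \tag{5}$$

**Theorem 4.2** *There is an absolute constant $C$ with the following property. For every $d\ge2$ and every $m\ge m_0(d)$, there is a sample of size $m$ in $\mathbb R^d$ with $\eta/L\ge m^{-1/d}/8$ and*
$$\gamma(S)\le C\,d^{-1/4}\,m^{-1/2-1/(2d)} .$$

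The proofs are in Appendices B and C. Together the theorems give the following.

**Corollary 4.1** *For all $d\ge2$ and $m\ge m_0(d)$,*
$$c\,d^{-1/4}\ \le\ \inf_S\ \frac{\gamma(S)}{\sqrt{\eta/(Lm)}}\ \le\ C\,d^{-1/4},$$
*where $S$ ranges over samples of size $m$ in $\mathbb R^d$. The same holds with $\bar\eta$ in place of $\eta$.*

**Proof** The lower bound follows from (5), since $k\le d$ and $\bar\eta\ge\eta$. For the sample of Theorem 4.2 we have $m^{-1/(2d)}\le\sqrt{8\eta/L}\le\sqrt{8\bar\eta/L}$. □

**Remark 1** Inequality (4) improves (1) by a factor of order at least $(\log m)^{3/4}(d/k)^{1/4}$. Its inner sum rewards clusters without a choice of partition. The second bound in (5) also follows, with a constant depending on $d$, from the Sobolev embedding in [MSX24]. Theorem 4.2 shows that it is sharp up to the value of the absolute constant $c$.

**Remark 2** In Theorem 4.2 the discrepancy must be spread almost evenly over the halfspaces. We begin with a small piece of a dense lattice carrying oscillating weights. After blurring, it is noticed only by a few small families of halfspaces, two for each frequency of the lattice. Translates with Rudin–Shapiro signs equalize the discrepancy on the important families. We then pack rotated copies so that these families do not overlap, and undo the blurring with Lemma 3.3.

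Local gaps give useful bounds even when the class distributions overlap.

**Corollary 4.2** *Let $d\ge2$, and draw $x_1,\dots,x_m$ independently from a density bounded by $A$ on the unit ball. With probability at least $1-\delta$, every nonconstant labeling satisfies $\gamma(S)\ge c_d\,\delta^{1/2}A^{-1/(2d)}m^{-1/2-1/(2d)}$.*

**Proof** The distance $r_i$ from $x_i$ to its nearest neighbor satisfies $r_i\le\eta_i$ and $\mathbf P(r_i\le t)\le C_dAmt^d$. Integrating gives $\mathbf E\,r_i^{-1}\le C_d(Am)^{1/d}$. Apply Markov's inequality to $\sum_ir_i^{-1}$ and use (5). □

### 4.2 Application to boosting

Let $\gamma_0$ be the right side of (5), with $c$ small enough that $\gamma_0\le1/4$. Inequality (2) gives the following result, with no assumption on the weights that boosting generates.

**Corollary 4.3** *If AdaBoost uses the best linear classifier in each round, then all training margins exceed $\gamma_0/2$ after*
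$$\lfloor2\gamma_0^{-2}\ln m\rfloor+1\ \le\ C\log m\cdot\min\Big\{\sqrt k\sum_i\frac L{\eta_i},\ \Big(\frac{CL}\eta\Big)^{d+1}\Big\}$$
*rounds.*

Conversely, averaging over the worst $P$ shows that no convex combination of linear classifiers has all its margins above $2\gamma(S)$. On the samples of Theorem 4.2, the margin in Corollary 4.3 is therefore optimal up to an absolute constant.

## 5 Conclusions

For large samples, the best constant in the weak learning guarantee for linear classifiers has order $d^{-1/4}$. In particular, no guarantee of the form $c\sqrt{\eta/(Lm)}$ holds in all dimensions.

Two questions remain open. We have not estimated $m_0(d)$, and we do not know whether the factor $(\log m)^{-1/4}$ in Theorem 4.1 is optimal when $d\ge\log_2m$. Also, our extremal samples have $\eta/L$ of order $m^{-1/d}$, and a better bound may hold when the gap is much smaller.

# Appendix

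## A Proof of Lemma 3.3

**Balancing pairs**

Consider $M$ pairs $(p_i,p_i')$ with weights $|a_i|\le1$, such that no halfspace separates more than $s$ pairs. Let $f_H\in\mathbb R^M$ have coordinates $a_i(1_H(p_i)-1_H(p_i'))$, so that $|f_H|\le\sqrt s$. We claim that some $x\in\{\pm1\}^M$ satisfies
$$|x\cdot f_H|\le C_d(sM^{1-1/d})^{1/4}\quad\text{for all }H. \tag{6}$$

The quantity $|f_H-f_{H'}|^2$ is at most twice the number of points on which $H$ and $H'$ disagree. Put $r_j=2^{-j}AM^{(d-1)/(2d)}$, with $A$ large in terms of $d$. If $M\ge A^{2d}$, Lemma 3.1 gives $r_j$-nets $\mathcal F_j$ of the finite set $\{f_H\}$ with $|\mathcal F_j|\le4^{jd}M/64$. We stop at a level where the net is the whole set.

For $j\ge1$, give each member of $\mathcal F_j$ a parent in $\mathcal F_{j-1}$ within distance $r_{j-1}$. For each $j\ge0$, assign the threshold $8\sqrt{jd}$ to the members of $\mathcal F_j$ and, if $j\ge1$, to their differences from their parents. The hypothesis of Lemma 3.2 holds. Following parents down to any level $l\ge0$ gives
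$$|(x'-x)\cdot f_H|\le C_d\big(\sqrt{ls}+\sqrt{l+1}\,2^{-l}r_0\big).$$
Take the least $l\ge0$ with $2^{-l}r_0\le\sqrt s$. If $l>0$, then $l+1\le2^l<2r_0/\sqrt s$. In either case the right side is at most $C_d(r_0\sqrt s)^{1/2}$, which has the order claimed in (6).

Start from $x=0$ and repeat this step on the coordinates not yet equal to $\pm1$. The error bounds decrease geometrically. The last $A^{2d}$ or fewer coordinates are rounded arbitrarily. This proves (6).

**Halving**

By the uniform law of large numbers for halfspaces, $\kappa$ is within $1/m$, on every halfspace, of the uniform measure on some $2^l$ points of the $\varepsilon$-ball. Replacing $\kappa$ by this measure costs at most $1$.

Suppose each $x\in X$ is currently represented by $2^j$ points of weight $2^{-j}a_x$. Pair these points, keep one from each pair according to (6), and double its weight. A halfspace can separate a pair only if its boundary is within $\varepsilon$ of $x$, so it separates at most $2^js$ pairs. The step changes the mass of any halfspace by at most
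$$2^{-j}C_d\big(2^js\,(2^jm)^{1-1/d}\big)^{1/4}\le C_d2^{-j/2}(sm^{1-1/d})^{1/4}.$$
Summing over $j=l,\dots,1$ proves the lemma. □

## B Proof of Theorem 4.1

Use the normalization (3) and put $q=d+1$. We have
$$\tfrac12|x_i-x_j|\le|u_i-u_j|\le|x_i-x_j|,\qquad|u_i+u_j|\ge\sqrt2. \tag{7}$$
The upper bound holds because projection onto the unit ball is a contraction. For the lower bound, the triangle with vertices $0,(x_i,1),(x_j,1)$ has area at least $|x_i-x_j|/2$, and its sides at $0$ have length at most $\sqrt2$. The sine of its angle at $0$ is thus at least $|x_i-x_j|/2$, and this sine is at most $|u_i-u_j|$. The last inequality follows from the last coordinates.

**Decomposing the functional**

As in [Bal92], we use a compactly supported positive definite function. Let $b(u)=A(1-|u|^2)_+$ on $\mathbb R^q$, with $A$ chosen so that $\|b\|_2=1$, and let $K=b*b$. Then $0\le K\le K(0)=1$. Polar coordinates give $\|\nabla b\|_2^2=q(q+4)/2$. Since $b$ is radial,
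$$1-K(u)=\tfrac12\|b-b(\cdot-u)\|_2^2\le\frac{|u|^2}{2q}\|\nabla b\|_2^2\le q|u|^2 .$$
Consequently $\int_0^\infty(1-K(u/s))\,ds=\alpha|u|$, where $0<\alpha\le\int_0^\infty\min\{1,q/s^2\}\,ds=2\sqrt q$.

Put $b_s(u)=s^{-q/2}b(u/s)$. Since $\mu$ has total mass zero, Lemma 4.1 gives
$$\int_0^\infty\|\mu*b_s\|_2^2\,ds=-\alpha I(\mu)\le36\sqrt q\,\gamma(S,P)^2 . \tag{8}$$

**Lower bound in terms of local gaps**

Let $f_s=\sum_jP_jb_s(\cdot-u_j)$, and let $g_s$ be the same sum restricted to indices with $\eta_j\ge4s$. If $\eta_i\ge4s$, then (7) shows that $\mu*b_s=y_if_s$ on the ball of radius $s$ about $u_i$. Thus $|\mu*b_s|=f_s\ge g_s$ wherever $g_s>0$, and
$$\|\mu*b_s\|_2^2\ge\int g_sf_s=\sum_{i:\,\eta_i\ge4s}\ \sum_jP_iP_jK\big((u_i-u_j)/s\big).$$
For $\eta_i/8\le s\le\eta_i/4$ and $|x_i-x_j|\le\eta_i/(12\sqrt q)$, the kernel is at least $1/2$. By (8),
$$\gamma(S,P)^2\ge\frac1{576\sqrt q}\sum_i\eta_iP_i\sum_{j:\,|x_j-x_i|\le\eta_i/(12\sqrt q)}P_j .$$
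This is (4) with $d$ in place of $k$.

If $d>\log_2m$, the Johnson–Lindenstrauss lemma [JL84] gives a linear map into dimension at most $C\log_2m$ that multiplies each distance in the sample by a factor in $[1,2]$. Linear classifiers pull back to linear classifiers. Applying the last inequality to the image proves (4).

**Concluding the proof**

The Cauchy–Schwarz inequality gives $\sum_i\eta_iP_i^2\ge\bar\eta/m$, and hence the first bound in (5).

For the second, let $s\le\eta/4$, and let $\omega_q$ be the volume of the unit ball. The function $f_s$ is supported in the shell $1-s\le|u|\le1+s$, whose volume is at most $2qs(5/4)^d\omega_q$. Its integral is $s^{q/2}\|b\|_1$. Since $1=\|b\|_2^2\le A\|b\|_1$, we have $\|b\|_1^2\ge\|b\|_1/A=2\omega_q/(q+2)$. Cauchy–Schwarz now gives
$$\|\mu*b_s\|_2^2\ge\|f_s\|_2^2\ge\frac{(4s/5)^d}{q(q+2)} .$$
Integrating over $0<s\le\eta/4$ in (8) yields $\gamma(S,P)^2\ge(c\eta)^{d+1}$. □

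## C Proof of Theorem 4.2

Fix $d\ge2$ and put $n=(m/2)^{1/d}$. The symbols $O(\cdot)$ and $o(\cdot)$ refer to $n\to\infty$, and may depend on all parameters fixed before $n$. A quantity is *negligible* if it is $O(n^{-E})$ for every $E$. As before, $C$ is absolute and $C_d$ depends on $d$ alone. We write $e(t)=e^{2\pi it}$ and $\hat f(\omega)=\int f(x)e(-\omega\cdot x)\,dx$.

Let $B$ be the ball of volume one centered at $0$, and let $\rho$ be its radius. Then $\rho\ge1/2$, $\rho\ge c\sqrt d$, and every hyperplane section of $B$ has $(d-1)$-dimensional volume at most $\sqrt e<2$. Let $\Omega$ be the area of the unit sphere $\mathbb S^{d-1}$.

We shall construct a real measure $\nu$ with at most $2n^d$ atoms, lying in the interior of $2nB$ at mutual distances greater than $\rho/2$, such that
$$\|\nu\|_1\ge n^d/200,\qquad D(\nu)\le C\rho^{-1/2}n^{(d-1)/2}. \tag{9}$$

**Choosing the frequencies**

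By the Minkowski–Hlawka theorem [Rog64], there is a lattice $\Lambda$ of covolume one whose nonzero vectors have length at least $\rho$. Let $\Lambda^*$ be its dual. Choose a translate $Z=\zeta+\Lambda^*$ in which no two vectors are parallel and
$$\min_{z\in Z}|z|\ge\rho/2,\qquad\sum_{z\in Z}|z|^{-d-1}\le4\Omega/\rho . \tag{10}$$
To see that this is possible, take $\zeta$ uniform modulo $\Lambda^*$. Parallel vectors occur with probability zero. The expected number of points with $|z|<\rho/2$ is $2^{-d}\le1/4$. The expected sum over the remaining points is $2\Omega/\rho$. Markov's inequality gives (10) with positive probability.

Fix $\varepsilon\in(0,1/10)$, depending only on $d$; the condition it must satisfy appears at the end. Let $\kappa$ be a smooth radial probability density supported in the $\varepsilon$-ball. Set
$$\theta_z=\sup_{|\omega-z|\le1}\big(|\hat\kappa(\omega)|+|\nabla\hat\kappa(\omega)|\big)\le2,\qquad T_z=\lceil|z|^{d+1}\rceil .$$
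The numbers $\theta_z$ decay faster than any power of $|z|$. Choose a finite nonempty $Z_0\subset Z$ such that $\Omega|z|^{d-1}\ge1$ outside $Z_0$ and $\sum_{z\notin Z_0}T_z\theta_z/|z|\le\rho^{-1/2}$. Define
$$N_z=\lceil|z|^2/\rho\rceil\quad(z\in Z_0),\qquad N_z=1\quad(z\notin Z_0),\qquad N=\prod_zN_z .$$
Next choose a finite $Z_1$ with $Z_0\subset Z_1\subset Z$ and $N\sum_{z\notin Z_1}T_z\theta_z/|z|\le\rho^{-1/2}$. Put $h_z=\theta_z\sqrt{N_z}/|z|$ for $z\in Z_1$, and $h_z=N\theta_z/|z|$ otherwise. Since $|z|^2/\rho\ge1/8$,
$$\max_{z\in Z_0}h_z\le6\rho^{-1/2},\qquad\sum_{z\notin Z_0}T_zh_z\le2\rho^{-1/2}. \tag{11}$$

**Defining a block**

Write $\bar z=z/|z|$. For each $z\in Z_0$ choose a vector $v_z\perp z$. For the $N$ integer multi-indices $\mathbf k=(k_z)_{z\in Z_0}$ with $0\le k_z<N_z$, put $p_{\mathbf k}=\sum_zk_zv_z$. We require that $|p_{\mathbf k}-p_{\mathbf k'}|>2\rho$ for $\mathbf k\ne\mathbf k'$, and that
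$$|\bar z\cdot(p_{\mathbf k}-p_{\mathbf k'})|>2\rho \tag{12}$$
whenever $z\in Z_1$ and $k_{z'}\ne k'_{z'}$ for some $z'\ne z$. No two frequencies are parallel, so a generic choice makes these finitely many quantities nonzero. A common dilation of the $v_z$ then makes them large.

Fix a smooth, radial, radially nonincreasing function $\chi$ with values in $[0,1]$ and $\int\chi\ge1/2$, supported in a ball of radius $\rho'<\rho$. Put $\rho''=(\rho+\rho')/2$. A *scale* is a number $\beta=n^{-\alpha}$ with fixed $\alpha\in(1/3,1/2)$. Thus $n\beta^2$ is a positive power of $n$, while $n\beta^3\to0$. Define $\psi$ by
$$\hat\psi(\omega)=n^{d/2}\chi(\omega/\beta)\,e(-n|\omega|^2/2).$$
Then
$$\psi(\beta ny)=(n\beta^2)^{d/2}\int\chi(v)\,e\big(n\beta^2(v\cdot y-|v|^2/2)\big)\,dv .$$
Stationary phase [Ste93, Chapter VIII] gives $|\psi(\beta ny)|=\chi(y)+o(1)$ uniformly in $y$. For $|y|\ge\rho''$, integration by parts gives the bound $O((n|y|)^{-E})$ for every $E$.

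Let $\Psi=\sum_{x\in\Lambda}\psi(x)e(\zeta\cdot x)\delta_x$. By Poisson summation, $\hat\Psi(\omega)=\sum_{z\in Z}\hat\psi(\omega-z)$.

The Rudin–Shapiro signs $r_0,r_1,\dots\in\{\pm1\}$ satisfy $|\sum_{l<M}r_le(lt)|\le5\sqrt M$ for all $M$ and all real $t$ [Rud59]. The *block* of scale $\beta$ is
$$\Pi=\sum_{\mathbf k}\Big(\prod_{z\in Z_0}r_{k_z}\Big)\,\Psi*\delta_{\beta np_{\mathbf k}} .$$
With $Q_z(\omega)=\sum_{l<N_z}r_l\,e(-l\beta n\,\omega\cdot v_z)$, we have $\hat\Pi=\hat\Psi\prod_{z\in Z_0}Q_z$. Set $Q_z=1$ for $z\notin Z_0$.

The *trimmed block* is obtained by first discarding the atoms of $\Psi$ with $|x|>\beta n\rho''$. This changes $\Pi$ negligibly in total variation. For large $n$, the trimmed block has at most $N\beta^dn^d$ atoms, each with weight of modulus at most $2$. Its total variation is at least $(1/2-o(1))N\beta^dn^d$.

**The discrepancy of a block**

Let $Y=\mathbb S^{d-1}\times\mathbb R$, with the Euclidean distance. Let $\sigma$ be the product of the uniform probability on the sphere and Lebesgue measure. Define
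$$R_{z,\mathbf k}=\big\{(w,s)\in Y:\ |z|^2|w-\bar z|^2+(s-\beta\,\bar z\cdot p_{\mathbf k})^2\le\beta^2\rho^2\big\},\qquad R_z=\bigcup_{\mathbf k}R_{z,\mathbf k}.$$
For $z\in Z_0$, the set $R_{z,\mathbf k}$ does not depend on $k_z$. So each $R_z$ is a union of $N/N_z$ sets, which are disjoint when $z\in Z_1$, by (12). These sets are asymptotically ellipsoids, and for fixed $z$,
$$\sigma(R_z)\le(1+o(1))\frac{N\beta^d}{N_z\,\Omega\,|z|^{d-1}} . \tag{13}$$
The same estimate holds for an $o(\beta)$-neighborhood of $R_z$.

**Lemma C.1** *Let $F(w,s)=(\Pi*\kappa)\{x:w\cdot x>ns\}$. Up to a negligible error, uniformly in $(w,s)\in Y$ and $|t|\le1/n$,*
$$|F(w,s+t)|\le Cn^{(d-1)/2}\sum_{z\in Z}h_z\big(1_{R_z}(w,s)+1_{R_z}(-w,-s)\big).$$

**Proof** The function $\lambda\mapsto\hat\Pi(\lambda w)\hat\kappa(\lambda w)$ is a Schwartz function vanishing near $0$. Fourier inversion gives
$$F(w,s+t)=-\int\hat\Pi(\lambda w)\hat\kappa(\lambda w)\frac{e(n\lambda(s+t))}{2\pi i\lambda}\,d\lambda .$$
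We treat $\lambda>0$. The other half is the same with $(-w,-s)$ in place of $(w,s)$.

In the term of $\hat\Pi$ belonging to $z$, expand all factors $Q_{z'}$ with $z'\ne z$. Up to sign, this gives $N/N_z$ integrals $n^{d/2}\int A(\lambda)e(n\varphi(\lambda))\,d\lambda$, one for each $\mathbf k$ (with $k_z=0$ if $z\in Z_0$). Here
$$A(\lambda)=\chi\Big(\frac{\lambda w-z}\beta\Big)\frac{\hat\kappa(\lambda w)Q_z(\lambda w)}{2\pi i\lambda},\qquad\varphi(\lambda)=\lambda(s+t-\beta w\cdot p_{\mathbf k})-\tfrac12|\lambda w-z|^2 .$$

On the support of $A$ we have $|\lambda w-z|\le\beta\rho'$. Hence $|\lambda-|z||\le\beta\rho$ and $|w-\bar z|=O(\beta)$, uniformly in $z$. For $z\in Z_0$ it follows that $w\cdot v_z=O(\beta)$. The $j$-th derivative of $Q_z(\lambda w)$ is therefore $O((n\beta^2)^j)=o(\beta^{-j})$ for $j\ge1$, and its variation on the support is $o(1)$. The factor $\chi$ has variation at most $2$ along a line, and $|Q_z|\le5\sqrt{N_z}$. Thus, for large $n$ and all $z$,
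$$\sup|A|+\int|A'|\le C\theta_z\sqrt{N_z}/|z| .$$
Since $\varphi''=-1$, van der Corput's lemma [Ste93, Chapter VIII] gives $|\int A\,e(n\varphi)|\le Cn^{-1/2}(\sup|A|+\int|A'|)$. Each term is consequently at most $Cn^{(d-1)/2}\theta_z\sqrt{N_z}/|z|$.

Now suppose $(w,s)\notin R_{z,\mathbf k}$. For $\lambda$ in the support of $A$, compare the planar vectors
$$\big(|z-(w\cdot z)w|,\ \lambda-w\cdot z\big)\qquad\text{and}\qquad\big(|z||w-\bar z|,\ s-\beta\bar z\cdot p_{\mathbf k}\big).$$
The first has length $|\lambda w-z|\le\beta\rho'$, and the second has length greater than $\beta\rho$. Their first coordinates differ by $o(\beta)$, and their second coordinates differ by $\varphi'(\lambda)+o(\beta)$. Hence $|\varphi'|\ge(\rho-\rho')\beta/2$ on the support.

We also have $A^{(j)}=O(\beta^{-j}|z|^{-d-1})$, by the decay of $\hat\kappa$ and its derivatives. Each integration by parts therefore gains a factor $O(1/(n\beta^2))$. These terms are negligible, even after summing over $z$.

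For $z\in Z_1$ at most one term remains, and for other $z$ at most $N$ remain. None remains unless $(w,s)\in R_z$. The definition of $h_z$ now gives the claim. □

**Packing the blocks**

Let $G=B\times SO(d)$, with its uniform probability measure $\mu$. An element $g=(x,U)$ acts on $\mathbb R^d$ by $y\mapsto x+Uy$, and on $Y$ by $(w,s)\mapsto(Uw,\,s+Uw\cdot x)$.

The *parts* of a block are the sets $R_z$ and the set $R_*=\bigcup_{\mathbf k}\beta(p_{\mathbf k}+B)\subset\mathbb R^d$. Their *anchors* are $o_z=(\bar z,0)$ and $o_*=0$. We place the parts in separate spaces, called *layers*, and give each layer a capacity.

| Layer | Parts | Capacity |
|---|---|---|
| $\mathbb R^d$ | $R_*$ | $1$ |
| One copy of $Y$ | All $R_z$ with $z\in Z_0$ | $1$ |
| A further copy of $Y$ for each $z\notin Z_0$ | $R_z$ | $T_z$ |

Different layers are at infinite distance from each other. For $a\in Z\cup\{*\}$, let $\tau_a$ be the capacity of the layer of $R_a$, so that $\sum_a1/\tau_a<\infty$. For large $n$, distinct parts of one block are disjoint.

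**Lemma C.2** *There are finitely many scales such that, for all large $n$, one can choose blocks of these scales and a motion $g\in G$ for each block with the following properties. The sum of $N\beta^d$ over the blocks is at least $1/40$, and no point of a layer lies in more of the moved parts $gR_a$ than the capacity of that layer.*

**Proof** We use a version of Rödl's semi-random method [Röd85] in which successive stages have very different scales.

*Geometric estimates.* The motions and their inverses are uniformly Lipschitz. So there is $\Delta\ge1$, independent of $a$, $g$ and $\beta$, such that $gR_a$ lies within $\Delta\beta$ of $go_a$. For all points $y,y'$, all $r,\delta\in(0,1]$, and fixed $a\ne a'$,
$$\mu\{|go_a-y|\le r\}\le C_dr^d,\qquad\mu\{|go_a-y|\le r,\ |go_{a'}-y'|\le\delta\}=O(r^d\delta). \tag{14}$$
Indeed, the condition $|go_*-y|\le r$ confines $x$ to a ball of radius $r$. The condition $|go_z-y|\le r$ confines $U\bar z$ to a cap of measure at most $C_dr^{d-1}$, and then confines $x$ to a slab of width $2r$. This gives the first estimate. For the second there are three cases.

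- If $a,a'\in Z$, the two slabs meet at a fixed nonzero angle, giving $O(r^{d-1}\cdot r\delta)$.
- If $a'=*$, a slab meets a ball of radius $\delta$, giving $O(r^{d-1}\cdot r\delta^{d-1})$.
- If $a=*$, a ball and a cap give $O(r^d\delta^{d-1})$.

Next, in any fixed layer, for $r=o(\beta)$ and large $n$,
$$\sum_a\mu\{gR_a\text{ meets the ball of radius }r\text{ about }y\}\le10N\beta^d, \tag{15}$$
where the sum is over the parts in that layer. To see this, note that the random point $g^{-1}y$ has density at most $1$ in $\mathbb R^d$. In $Y$ it has density at most $2$ with respect to $\sigma$, by the bound on the sections of $B$. Now use $\operatorname{vol}R_*=N\beta^d$ and (13). For the layer containing $Z_0$, inequality (10) gives
$$\sum_{z\in Z_0}\frac1{N_z\Omega|z|^{d-1}}\le\frac\rho\Omega\sum_{z\in Z}|z|^{-d-1}\le4 .$$
For the remaining layers use $\Omega|z|^{d-1}\ge1$.

*The random selection.* Put $c_0=\frac12\prod_a(1-1/(2\tau_a))>0$. We will choose a finite index set $\mathcal A\supset Z_0\cup\{*\}$ and then an integer $J$. Take scales $\beta_j=n^{-\alpha_j}$ with $1/3<\alpha_1<\dots<\alpha_J<1/2$, and let
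$$\lambda_j=\frac1{20JN\beta_j^d}.$$
The *proposals* of stage $j$ form a Poisson process on $G$ of intensity $\lambda_j\mu/c_0$, independent of the other stages. Each represents a moved block of scale $\beta_j$ and carries an independent uniform mark. Expected sums over proposals are computed by the Mecke formula [LP17, Chapter 4]: given a proposal at $g$, the other proposals have the original Poisson law.

Call $g$ *free* at stage $j$ if, for every $a\in\mathcal A$, the ball of radius $\Delta\beta_j$ about $go_a$ meets fewer than $\tau_a$ parts of proposals accepted at earlier stages. Let $q_j(g)$ be the probability that $g$ is free. Using its mark, accept a free proposal with probability $\min\{1,c_0/q_j(g)\}$.

The accepted proposals of stage $j$ have intensity $\lambda_j\min\{q_j/c_0,1\}\mu\le\lambda_j\mu$. By (15), a ball of radius $\Delta\beta_j$ in one of the layers of $\mathcal A$ meets at most $1/2$ earlier accepted parts on average. So the $a$-th condition for freeness fails with probability at most $1/(2\tau_a)$.

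*Asymptotic independence.* In this step only parts and anchors indexed by $\mathcal A$ are considered. Let $\delta=\sqrt{\beta_1}$. Let $X_j(y)$ be the collection of accepted parts from stages at most $j$ that meet the ball of radius $\beta_j$ about $y$, with $X_0(y)$ empty. We claim that, for fixed $j$ and $l$, the joint law of $X_j(y_1),\dots,X_j(y_l)$ is within $o(1)$ in total variation of the product of its marginals, uniformly over $\delta$-separated points $y_1,\dots,y_l$.

It is enough to show closeness to some product law. We use induction on $j$, for all $l$ at once; the case $j=0$ is trivial.

Let $G_i$ be the set of motions that place an anchor within $2\Delta\beta_j$ of $y_i$. By (14), the expected number of stage-$j$ proposals is $O(1)$ in $G_i$. It is $O(\delta)$ in $G_i\cap G_{i'}$ for $i\ne i'$, since two different anchors must then be involved. Hence the marked processes in $G_1,\dots,G_l$ are independent up to $o(1)$ in total variation.

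A proposal in $G_i$ has exactly one anchor within $2\Delta\beta_j$ of $y_i$. Call its other anchors *outer*. By (14), the expected number of proposals in $G_i$ with an outer anchor within $\delta$ of any given point is $O(\delta)$. Apply this to the points $y_{i'}$ and, by the Mecke formula, to the anchors of the other proposals in $G_1\cup\dots\cup G_l$. The anchors of a single proposal have mutual distances bounded away from zero. So, with probability $1-O(\delta)$, the $y_i$ and all the outer anchors together form a $\delta$-separated family. Its size has bounded expectation.

Since $3\Delta\beta_j\le\beta_{j-1}$ for $j\ge2$, the collection $X_j(y_i)$ is determined by the marked proposals in $G_i$ and by the values of $X_{j-1}$ at $y_i$ and at their outer anchors. Condition on stage $j$. For each fixed bound on the size of the family, the induction hypothesis lets us replace these values of $X_{j-1}$ by independent variables with the same marginals, at a cost $o(1)$. By Markov's inequality, the probability of exceeding that bound can be made arbitrarily small. After these replacements the $l$ outputs are independent. This proves the claim.

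The $a$-th condition for freeness depends only on $X_{j-1}(go_a)$. Therefore, uniformly in $g$ and for large $n$,
$$q_j(g)\ge\prod_{a\in\mathcal A}\Big(1-\frac1{2\tau_a}\Big)-o(1)\ge c_0 .$$
So the accepted proposals have intensity exactly $\lambda_j\mu$. If a proposal of scale $\beta$ is given weight $N\beta^d$, their expected total weight is $1/20$.

*Removing the remaining conflicts.* Delete an accepted proposal $g$ of stage $j$ in either of the following cases.

1. For some $a,a'\in\mathcal A$, another proposal $g'$ of stage $j$ satisfies $|go_a-g'o_{a'}|\le2\Delta\beta_j$.
2. For some $a\notin\mathcal A$, at least $\tau_a$ other proposals $g'$, of stages $i\le j$, satisfy $|go_a-g'o_a|\le2\Delta\beta_i$.

The expected weight of all proposals is $1/(20c_0)$. By the first estimate in (14), the Mecke formula and Markov's inequality, the expected deleted weight is at most
$$\frac1{20c_0}\cdot\frac{C_d(2\Delta)^d}{20Nc_0}\Big(\frac{|\mathcal A|^2}J+\sum_{a\notin\mathcal A}\frac1{\tau_a}\Big).$$
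The factor in front does not depend on $\mathcal A$ or $J$. Choose $\mathcal A$, and then $J$, to make the expression at most $1/40$. Some outcome then retains weight at least $1/40$.

Finally, consider the retained parts covering a given point, and take one from the latest stage. In a layer of $\mathcal A$, the first rule shows that the others come from earlier stages, and freeness shows that there are fewer than $\tau_a$ of them. In any other layer the second rule gives the same count. So all capacities are respected. □

**Concluding the proof**

Take the blocks of Lemma C.2 and trim them. Move the block with motion $(x,U)$ by the map $y\mapsto nx+Uy+u$, where the vectors $u$ are independent for different blocks and uniform in the ball of radius one. Let $\nu_0$ be the sum of the resulting measures.

The sets $gR_*$ are disjoint and lie in $(1+o(1))B$, so $1/40\le\sum N\beta^d\le2$. Thus $\nu_0$ has at most $2n^d$ atoms, all in $(1+o(1))nB$, and $\|\nu_0\|_1\ge n^d/100$. Trimming leaves a margin $\beta n(\rho-\rho'')\to\infty$ around each lattice piece. Hence the atoms are at mutual distances at least $\rho$, whatever the vectors $u$ are.

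Apply Lemma C.1 to each block, using that $\kappa$ is radial. The parameter $t$ absorbs the shift $u$. There are only polynomially many blocks, so the total error, including that from trimming, is negligible. The capacities and (11) give
$$D(\nu_0*\kappa)\le Cn^{(d-1)/2}\Big(\max_{z\in Z_0}h_z+\sum_{z\notin Z_0}T_zh_z\Big)+o(1)\le C\rho^{-1/2}n^{(d-1)/2}. \tag{16}$$

We next choose the shifts so that thin slabs contain few atoms. Fix a slab of width $4\varepsilon$. By separation, at most $C_dn^{d-1}$ atoms are close enough to be shifted into it, and each enters with probability at most $C_d\varepsilon$. The blocks contribute independently, each at most $O((\beta_1n)^{d-1})$ atoms. Since $\beta_1^{1-d}$ is a positive power of $n$, Chernoff's bound shows that the count exceeds $C_d\varepsilon n^{d-1}$, for a suitable $C_d$, only with negligible probability.

There is a family of polynomially many slabs of width $4\varepsilon$ such that the intersection of $2nB$ with any slab of width $2\varepsilon$ lies in one of them. We may therefore fix the shifts so that every slab of width $2\varepsilon$ contains at most $C_d\varepsilon n^{d-1}$ atoms.

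Let $\nu_1$ be the real or the imaginary part of $\nu_0$, whichever has the larger total variation. Then $\|\nu_1\|_1\ge n^d/200$, and (16) holds for $\nu_1$. Apply Lemma 3.3 to $\nu_1/2$. Moving each atom of $\nu_1$ by at most $\varepsilon$, we obtain a measure $\nu$ with
$$D(\nu-\nu_1*\kappa)\le C_d\,\varepsilon^{1/4}n^{(d-1)/2}.$$
This constant $C_d$ comes only from Lemma 3.3 and the slab count, and depends on nothing but $d$. So $\varepsilon$ can be chosen at the outset to satisfy $C_d\varepsilon^{1/4}\le\rho^{-1/2}$. The atoms of $\nu$ are at mutual distances at least $\rho-2\varepsilon>\rho/2$. This proves (9).

Label the atoms of $\nu$ by their signs and put $P=|\nu|/\|\nu\|_1$. Both labels occur, since $D(\nu)<\|\nu\|_1$. Bring the sample size up to $m=2n^d$ by adding points of weight zero, very close to an existing point and with its label. Then $\eta\ge\rho/2$ and $L\le4\rho n$, so $\eta/L\ge1/(8n)\ge m^{-1/d}/8$. Finally,
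$$\gamma(S)\le\frac{D(\nu)}{\|\nu\|_1}\le C\rho^{-1/2}n^{-(d+1)/2}\le C\,d^{-1/4}m^{-1/2-1/(2d)}.\qquad\square$$

## References

[AGHM21] N. Alon, A. Gonen, E. Hazan and S. Moran. Boosting simple learners. In *Proc. 53rd ACM Symposium on Theory of Computing*, 2021.

[Ale90] R. Alexander. Geometric methods in the study of irregularities of distribution. *Combinatorica*, 10(2):115–136, 1990.

[Ale94] R. Alexander. The effect of dimension on certain geometric problems of irregularities of distribution. *Pac. J. Math.*, 165(1):1–15, 1994.

[Bal92] K. Ball. Eigenvalues of Euclidean distance matrices. *J. Approx. Theory*, 68:74–82, 1992.

[BB25] D. Bilyk and J.S. Brauchart. On the lower bounds for the spherical cap discrepancy. arXiv:2502.15984, 2025.

[BRS26] L. Becchetti, M. Russo and R. Skorupinski. Dimension-free rank lifting from random hyperplane arrangements. arXiv:2609.39855, 2026.

[CLZ26] A. da Cunha, K.G. Larsen and L.-Y. Zou. Boosting and the expressive power of simple weak learners via the γ-VC dimension. arXiv:2610.10383, 2026.

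[Hau95] D. Haussler. Sphere packing numbers for subsets of the Boolean n-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, 69:217–232, 1995.

[JL84] W.B. Johnson and J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.*, 26:189–206, 1984.

[LM15] S. Lovett and R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.*, 44(5):1573–1582, 2015.

[LP17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[Mat95] J. Matoušek. Tight upper bounds for the discrepancy of half-spaces. *Discrete Comput. Geom.*, 13:593–601, 1995.

[Mat99] J. Matoušek. *Geometric Discrepancy: An Illustrated Guide*. Springer, 1999.

[MM00] S. Mannor and R. Meir. On the existence of weak learners and applications to boosting. Technion report EE PUB 1257, 2000. Journal version in *Machine Learning*, 48, 2002.

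[MM01] S. Mannor and R. Meir. Geometric bounds for generalization in boosting. In *Proc. COLT*, LNAI 2111, 2001.

[MSX24] T. Mao, J.W. Siegel and J. Xu. Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. Preprint, 2024.

[Röd85] V. Rödl. On a packing and covering problem. *European J. Combin.*, 6:69–78, 1985.

[Rog64] C.A. Rogers. *Packing and Covering*. Cambridge University Press, 1964.

[Rud59] W. Rudin. Some theorems on Fourier coefficients. *Proc. Amer. Math. Soc.*, 10:855–859, 1959.

[SFBL98] R.E. Schapire, Y. Freund, P. Bartlett and W.S. Lee. Boosting the margin: a new explanation for the effectiveness of voting methods. *Ann. Statist.*, 26(5):1651–1686, 1998.

[Son26] Z. Song. Preprint on the smallest eigenvalue of the ReLU derivative Gram matrix, 2026; cited as described in [BRS26].

[Ste93] E.M. Stein. *Harmonic Analysis*. Princeton University Press, 1993.
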